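# Kernel Penalties Curse Conditional Optimal Transport with Dimension: Sharp Exponents for ReLU Generators

Claude

*Autonomous unpublished manuscript*

## Abstract

Conditional optimal transport (COT) can be estimated from $m$ joint samples by replacing its marginal constraints with kernel least-squares penalties of weight $\lambda$. Manupriya et al. (2024) proved a dimension-free $O(m^{-1/4})$ bound on the penalized objective. We determine how well this estimator can recover the transport cost itself. We consider responses in $[-1,1]^d$ with $d\ge4$, the Euclidean or squared Euclidean cost, and overlapping covariate laws. The model is a fixed ReLU generator with bounded weights and independent log-concave noise coordinates, and it contains an optimal plan. Up to logarithms, the best worst-case error over normalized non-expansive kernels is $\lambda^{-1/d}+m^{-1/(d-1)}$. The upper bound holds for every such model. The lower bound holds for one constructed model and, when $\lambda\le\sqrt m$, for every sufficiently large fully connected network. In the constructed model, no continuous kernel chosen before seeing the data beats the exponent $1/(d-1)$, whatever $\lambda$ is. The loss is caused by the kernel penalty: a different estimator attains $\sqrt{\log m/m}$ in all these models.

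## 1 INTRODUCTION

Many learning problems call for comparing two conditional distributions when only samples from the joint distributions are available. If the covariate is continuous, each of its values is observed once, and the marginal constraints of optimal transport cannot be imposed directly. Manupriya et al. (2024) address this with a Maximum Mean Discrepancy (MMD) penalty that needs only one response per covariate value. Their motivation is that conditional kernel embeddings can be learnt at rates that do not deteriorate with dimension. For neural generators and $\lambda=m^{1/4}$, their Theorem 1 bounds the excess penalized objective by $O(m^{-1/4})$.

That bound concerns an objective which changes with $m$. It leaves open how fast the transport cost of the estimated plan approaches the true cost. There are two reasons to expect a fast rate. The generator has finitely many parameters, and the kernel and $\lambda$ can be tuned freely.

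In this paper, we find the best rate that such tuning can guarantee. Its exponent is $1/(d-1)$. Compared with the usual nonparametric exponent $1/d$, a kernel penalty therefore gains just one dimension from a finite-dimensional ReLU model. Table 1 lists the rates.

**Table 1:** Rates up to logarithms, in the setting of §4. Lower bounds are worst-case over models and instances.

| Method | Quantity | Error |
|---|---|---|
| Manupriya et al. (2024), $\lambda=m^{1/4}$ | penalized objective | $O(m^{-1/4})$ |
| Best admissible kernel, $\lambda=m^{1/4}$ | COT cost and marginals | $\Theta(m^{-1/(4d)})$ |
| Best admissible kernel, given $\lambda$ | COT cost and marginals | $\Theta(\lambda^{-1/d}+m^{-1/(d-1)})$ |
| Best continuous kernel and best $\lambda$ | COT cost and marginals | $\Theta(m^{-1/(d-1)})$ |
| No kernel (§4.3) | COT cost and marginals | $O(m^{-1/2})$ |

**Contributions**

- We construct one ReLU model in which every continuous kernel fails to beat $m^{-1/(d-1)}$, up to a logarithm. The kernel may depend on the model and on $m$, and $\lambda$ may depend on the data.
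- For $\lambda\le\sqrt m$, the range in which the earlier bound is informative, we prove a lower bound of order $\lambda^{-1/d}/\log\lambda$ for every admissible kernel and every large enough fully connected network.
- We match both exponents with an explicit kernel. The proof rests on an inequality between the Wasserstein distance and MMD for finite mixtures of log-concave measures, including singular ones.
- We show, by a standard minimum-distance argument, that the statistical problem itself admits the parametric rate up to a logarithm.

## 2 PRELIMINARIES

Throughout, $d\ge4$, $\mathcal Y=[-1,1]^d$, and $\mathcal X$ is a compact subset of a Euclidean space. The letters $c,C$ denote positive constants that may change from line to line. They never depend on $m$, $\lambda$ or the kernel.

**Optimal Transport.** The ground cost is $|y-y'|^p$ with $p\in\{1,2\}$. On $\mathcal Y$ it is $\Lambda$-Lipschitz in each argument, with $\Lambda=4\sqrt d$. We write $W_1$ for the 1-Wasserstein distance.

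**Maximum Mean Discrepancy.** A continuous positive semidefinite kernel $k$ on $\mathcal Y$ has a feature map $\phi$ into a separable Hilbert space. Set
$$\mu_k(\rho)=\int\phi\,d\rho,\qquad \mathrm{MMD}_k(\rho,\rho')=\|\mu_k(\rho)-\mu_k(\rho')\|,\qquad D=\max_{y,y'}\|\phi(y)-\phi(y')\|.$$
We call $k$ *admissible* if it is normalized, $k(y,y)=1$, and non-expansive, $\|\phi(y)-\phi(y')\|\le|y-y'|$. Manupriya et al. assume these two properties and universality.

**Log-Concave Measures.** Log-concavity is preserved by products, affine images and conditioning on convex sets. A log-concave measure with nonsingular covariance has a log-concave density (Borell, 1975). We also use Theorem 2(a) of Kim and Samworth (2016): every log-concave density $f$ on $\mathbb R^n$ with mean zero and identity covariance, in its upper semicontinuous version, satisfies
$$f(y)\le C_ne^{-c_n|y|}.\tag{1}$$

## 3 RELATED WORK

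Minimum-MMD estimators have dimension-free guarantees in MMD itself (Briol et al., 2019). Chai et al. (2026) bound the excess kernel risk of neural conditional generators. Martino et al. (2026) analyse conditional generation with MMD objectives, including the distortion caused by a kernel on the covariate. Park et al. (2026) give minimax rates for conditional generation in Wasserstein loss, and Lin et al. (2026) develop inference for COT values with smooth densities. Our question is the best accuracy of the kernel-penalized COT estimator over all kernels.

The closest work is Vayer and Gribonval (2023), who study inequalities $W_1\le C\,\mathrm{MMD}^{\delta}$. They show that $\delta\le2/d$ for every bounded kernel on the set of all measures on a ball. That argument uses empirical measures with arbitrarily many atoms, so it does not apply to a fixed generator. Our obstruction lies in a finite-dimensional family, and we also show that increasing $\lambda$ cannot overcome it. Kurkin et al. (2025) give distributions on high-dimensional Boolean cubes that kernels distinguish poorly. Stéphanovitch (2024) proves interpolation inequalities for densities on smooth submanifolds.

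Several ingredients are borrowed. Matching moments along a hidden direction is the device of Diakonikolas et al. (2017). Defeating all linear methods by averaging goes back at least to Barron (1993). The Fourier calculation in Lemma 1 is a form of the classical smoothing of the Radon transform by $(d-1)/2$ derivatives (Natterer, 1986). Theorem 4 combines the minimum-distance method of Yatracos (1985) with the Wasserstein penalty of Xie et al. (2019).

## 4 PROBLEM FORMULATION

The noise vector $Z$ has independent coordinates with a common log-concave density of mean zero and variance one. Gaussian and uniform noise are examples.

A *ReLU model* is a family $\Pi=\{\pi_w:w\in\mathcal W\}$, where $\pi_w(\cdot|x)$ is the law of $g_w(x,Z)\in\mathcal Y^2$. Here $g_w$ is a ReLU network of fixed architecture with outputs clipped to $[-1,1]$, and $\mathcal W$ is a compact set of weights. We write $\pi_{1,x}$ and $\pi_{2,x}$ for the marginals of $\pi(\cdot|x)$.

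An *instance for $\Pi$* consists of joint laws $s,t$ on $\mathcal X\times\mathcal Y$, with conditionals $s_x,t_x$, and a known probability measure $a$ on $\mathcal X$. We require two properties.

- **Overlap:** $a\le Bs_X$ and $a\le Bt_X$ for a known constant $B$.
- **Correct specification:** some $\pi^*\in\Pi$ is an optimal coupling of $s_x$ and $t_x$ for every $x$.

Define the cost of a plan and its marginal error by
$$\mathcal C(\pi)=\iint|y-y'|^p\,d\pi(y,y'|x)\,da(x),\qquad V(\pi)=\int\big[W_1(\pi_{1,x},s_x)+W_1(\pi_{2,x},t_x)\big]da(x).$$
The target is $\mathrm{COT}=\mathcal C(\pi^*)$, and the total error is $\mathrm{Err}(\pi)=|\mathcal C(\pi)-\mathrm{COT}|+V(\pi)$. Gluing couplings gives
$$\mathcal C(\pi)\ge\mathrm{COT}-\Lambda V(\pi).\tag{2}$$

We observe independent samples $(X_i,Y_i)\sim s$ and $(X_i',Y_i')\sim t$ for $i\le m$. The estimator in Eq. (6) of Manupriya et al., with equal weights as in their Theorem 1, is
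$$\hat\pi\in\arg\min_{\pi\in\Pi}\ \mathcal C(\pi)+\lambda\hat L(\pi),\tag{3}$$
$$\hat L(\pi)=\frac1m\sum_{i=1}^m\Big[\mathrm{MMD}_k^2(\pi_{1,X_i},\delta_{Y_i})+\mathrm{MMD}_k^2(\pi_{2,X_i'},\delta_{Y_i'})\Big].$$
All results hold for every minimizer. The proofs are in Supplementary §S1.

### 4.1 Lower Bounds for Every Kernel

The hard distributions are thin plates whose cross-sections share many moments. We fix nondecreasing piecewise linear functions $q_0,q_1:\mathbb R\to[0,1]$, constructed in §S1.1, such that
$$\mathbb E\,q_0(Z_1)^j=\mathbb E\,q_1(Z_1)^j\quad(1\le j\le d),\qquad \mathbb P\big(q_0(Z_1)\ne q_1(Z_1)\big)>0.\tag{4}$$
Take $h,\sigma\in[0,1]$, $|v|\le\frac12$ and an orthogonal matrix $Q$. Put $\theta=1/(8\sqrt d)$, and let $U$ be $\sigma(Z_1,\dots,Z_{d-1})$ clipped coordinatewise to $[-1,1]$. The *plate plan* $P^i$, for $i\in\{0,1\}$, is the law of
$$Y=v+\theta Q\big(U,\ h\,q_i(Z_d)\big),\qquad Y'=v+\theta Q\big(U,\ (h+p-1)\,q_0(Z_d)\big).\tag{5}$$
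Both points lie in the ball of radius $3/4$. The two plans have the same second marginal. Let $\Delta$ be the difference between the embeddings of their first marginals.

**Lemma 1.** *There are constants $\gamma_0\ge0$ and $\kappa,C>0$, depending only on $d$, $p$ and the noise density, with the following properties.*

1. *Each $P^i$ is an optimal coupling of its marginals. The cost of $P^0$ is $\gamma_0$, and that of $P^1$ is at least $\gamma_0+\kappa h$.*
2. *For every continuous kernel and every $h\in(0,\frac12]$, some $(\sigma,v,Q)$ gives*
$$\|\Delta\|^2\le CD^2\big(h\log\tfrac1h\big)^{d-1}.$$
3. *For every admissible kernel and every $h\in(0,\frac12]$, some $(\sigma,v,Q)$ gives*
$$\|\Delta\|^2\le Ch^2\big(h\log\tfrac1h\big)^{d-1}.$$

Lemma 1 alone does not rule out a very large $\lambda$. To do so, we use a model that can either represent $P^1$ or fit a few rare covariate values. A large $\lambda$ then rewards fitting noise.

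**Theorem 1.** *There are a ReLU model $\Pi_0$ and constants $c,m_0$, depending only on $d$, $p$ and the noise density, such that the following hold for all $m\ge m_0$.*

1. *For every continuous kernel there is an instance for $\Pi_0$, with $a=s_X=t_X$, on which, with probability at least $0.9$ and simultaneously for all $\lambda\ge0$,*
$$\mathcal C(\hat\pi)\le\mathrm{COT}-c\,\frac{m^{-1/(d-1)}}{\log m}.$$
2. *For every admissible kernel and every $\lambda\ge2$ there is such an instance on which, with probability at least $0.9$,*
$$\mathcal C(\hat\pi)\le\mathrm{COT}-c\,\frac{\lambda^{-1/d}+m^{-1/(d-1)}}{\log m}.$$

By (2), the marginal error is at least of the same order. The model $\Pi_0$ has tied weights. For moderate $\lambda$, no special model is needed.

**Theorem 2.** *Let $\Pi$ be a ReLU model containing all plate plans, viewed as constant in $x$. There are $c,m_0$ such that the following holds for $m\ge m_0$, every admissible kernel and $2\le\lambda\le\sqrt m$. For any covariate laws with overlap, there is an instance for $\Pi$ on which, with probability at least $1-1/m$,*
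$$\mathcal C(\hat\pi)\le\mathrm{COT}-c\,\lambda^{-1/d}/\log\lambda .$$

The map (5) is a network with one hidden layer of $4d$ units. Theorem 2 therefore covers every fully connected architecture with hidden width at least $4d$, noise dimension at least $d$, and weights ranging over a large enough box. At $\lambda=m^{1/4}$ it gives $m^{-1/(4d)}/\log m$. This is consistent with the $O(m^{-1/4})$ bound of Manupriya et al., which concerns the penalized objective.

### 4.2 A Kernel That Attains the Bounds

Let $k_0(u)=(1+|u|)e^{-|u|}$ be the Matérn-3/2 kernel. For $\varepsilon\in(0,\frac12]$, mix its bandwidths as follows:
$$\bar k_\varepsilon(y,y')=\frac1{A_\varepsilon}\int_\varepsilon^1r^{1-d/2}\,k_0\Big(\frac{y-y'}r\Big)dr,\qquad A_\varepsilon=\int_\varepsilon^1r^{1-d/2}dr .$$

**Lemma 2.** *If $\rho,\rho'$ are each mixtures of at most $N$ log-concave probability measures on $\mathcal Y$, then, with $C$ depending only on $d$,*
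$$W_1(\rho,\rho')\le C\varepsilon+C\sqrt N\,\big(\log\tfrac1\varepsilon\big)^{3/2}\,\varepsilon^{(3-d)/2}\,\mathrm{MMD}_{\bar k_\varepsilon}(\rho,\rho').$$

The components may be singular. The reason for the inequality is that a log-concave measure is either smooth at a given scale or concentrated near a hyperplane. Thus the plates are essentially the worst case.

**Theorem 3.** *For $m,\lambda\ge2^d$, set*
$$\varepsilon=\max\{\lambda^{-1/d},m^{-1/(d-1)}\},\qquad \eta=\varepsilon^{2-d}/\lambda,\qquad k=1-\eta+\eta\,\bar k_\varepsilon .$$
*This kernel is admissible and universal. For every ReLU model $\Pi$ there is $C=C(d,\Pi,B)$ such that, on every instance for $\Pi$, with probability at least $1-1/m$,*
$$\mathrm{Err}(\hat\pi)\le C\big(\lambda^{-1/d}+m^{-1/(d-1)}\big)\log^3m .$$

The kernel does not depend on the model. It attains the best exponent, $1/(d-1)$, once $\lambda\ge m^{d/(d-1)}$.

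### 4.3 Estimation Without a Kernel

**Theorem 4.** *For every ReLU model $\Pi$ there are an estimator $\tilde\pi\in\Pi$ and $C=C(d,\Pi,B)$ such that, for $m\ge2$ and every instance for $\Pi$, with probability at least $1-1/m$,*
$$\mathrm{Err}(\tilde\pi)\le C\sqrt{\log m/m}.$$

This estimator also needs only one response per covariate value. It searches over a net of the weights, and we do not claim that it is practical.

## 5 CONCLUSION

In the worst case over well-specified ReLU models with $d\ge4$, the kernel-penalized estimator needs about $\epsilon^{-(d-1)}$ samples for accuracy $\epsilon$, even with the best kernel and weight. With admissible kernels and $\lambda=m^{1/4}$ it needs about $\epsilon^{-4d}$. Without the kernel, about $\epsilon^{-2}$ samples suffice.

These results concern exact minimizers of (3), and the hard instances depend on $m$ and on the kernel. The logarithmic factors do not match. We have not shown that the lower bound for all $\lambda$ holds in every large architecture. Kernels learnt from the data are not covered, and they are a natural candidate for an efficient method that approaches Theorem 4.

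## S1 THEORETICAL PROOFS

### S1.1 Proof of Lemma 1

**The functions $q_0,q_1$.** Choose $d+1$ disjoint compact intervals in the interior of the support of $Z_1$. Let $\beta_j$ be the ramp that rises linearly from $0$ to $1$ on the $j$th interval. Let $\alpha$ range over a small $d$-sphere in $\{\alpha\in(0,\infty)^{d+1}:\sum_j\alpha_j<1\}$.

The first $d$ moments of $\sum_j\alpha_j\beta_j(Z_1)$ define a continuous map from this sphere to $\mathbb R^d$. By the Borsuk–Ulam theorem, two antipodal points have the same image. The two corresponding functions satisfy (4).

**Part 1.** Projecting onto $Qe_d$ cannot increase the cost of a coupling. Under $P^i$, the two projections are nondecreasing functions of $Z_d$, so they are optimally coupled on the line. The other coordinates of $Y$ and $Y'$ agree. Hence $P^i$ is optimal.

Write $q_i$ for $q_i(Z_d)$. The cost of $P^0$ is $\gamma_0=\theta^p(p-1)\mathbb Eq_0^2$. Put $\kappa=\theta^p\mathbb E|q_0-q_1|^p>0$. For $p=1$, the cost of $P^1$ is $\kappa h$. For $p=2$, equality of second moments gives $2\mathbb Eq_0(q_0-q_1)=\mathbb E(q_0-q_1)^2$, so the cost is
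$$\theta^2\,\mathbb E\big(q_0+h(q_0-q_1)\big)^2=\gamma_0+\kappa(h+h^2).$$

**Parts 2 and 3.** Take $\sigma=c/\log(1/h)$ with $c$ small. By (1), clipping changes $U$ with probability at most $Ch^{d+1}$. This event contributes at most $CDh^{d+1}$ to $\|\Delta\|$, which is within both claimed bounds.

Let $f$ be the density of $\sigma(Z_1,\dots,Z_{d-1})$ multiplied by the indicator of $[-1,1]^{d-1}$. Then $\|f\|_2^2\le C\sigma^{-(d-1)}$. Let $\nu_h$ be the law of $hq_1$ minus the law of $hq_0$, and put $\Gamma=f\otimes\nu_h$. The remaining part of $\Delta$ is $\int\phi(v+\theta Qy)\,d\Gamma(y)$.

By (4) and Taylor's theorem, $|\hat\nu_h(\tau)|\le2\min\{1,|h\tau|^{d+1}\}$. Fix $j\in\{0,1\}$ and set $n=d-1+2j$. Then $|\hat\nu_h(\tau)|^2\le4|h\tau|^n$.

Write points of the unit sphere as $u=(u',u_d)$. On each hemisphere, surface measure is $du'/|u_d|$. Since $|u_d|^n\le|u_d|$, for every $R>0$ we get
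$$
\begin{aligned}
\int_{S^{d-1}}|\hat\Gamma(Ru)|^2du&\le8(hR)^n\int_{|u'|\le1}|\hat f(Ru')|^2du'\\
&\le C(hR)^nR^{-(d-1)}\|f\|_2^2\ \le\ C(h/\sigma)^{d-1}(hR)^{2j}.
\end{aligned}\tag{S1}
$$

Let $\chi$ be a Lipschitz cutoff that equals $1$ on the ball of radius $3/4$ and is supported in the unit ball. Put $\Phi=\chi\cdot(\phi-\phi(0))$, extended by zero, and
$$\tilde\Delta(v,Q)=\int\Phi(v+\theta Qy)\,d\Gamma(y).$$
As $\Gamma$ has total mass zero, this equals the remaining part of $\Delta$ whenever $|v|\le\frac12$. Apply Plancherel's theorem in $v$ to each coordinate of $\Phi$, and average over a Haar-distributed $Q$. Then (S1) gives
$$
\begin{aligned}
\mathbb E_Q\int_{\mathbb R^d}\|\tilde\Delta(v,Q)\|^2dv
&=C\int\|\hat\Phi(\omega)\|^2\,\mathbb E_Q|\hat\Gamma(\theta Q^\top\omega)|^2d\omega\\
&\le C(h/\sigma)^{d-1}h^{2j}\int|\omega|^{2j}\|\hat\Phi(\omega)\|^2d\omega .
\end{aligned}
$$

For $j=0$, the last integral is at most $CD^2$. For an admissible kernel, $\Phi$ is $C$-Lipschitz with bounded support, so $\|\Phi(\cdot+u)-\Phi\|_{L^2}\le C|u|$. Plancherel's theorem and Fatou's lemma then bound the integral for $j=1$ by $C$. In each case, choose $(v,Q)$ with $|v|\le\frac12$ at which $\|\tilde\Delta\|^2$ is at most its average over that range. ∎

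### S1.2 Proof of Theorem 1

**The model.** Put $K=10^4$, $I_j=[2j,2j+1]$ and $\mathcal X=I_0\cup\dots\cup I_K$. Let $T$ be the ramp that rises from $0$ to $1$ between the two terciles of $Z_1$. A plan in $\Pi_0$ has a type $i\in\{0,1\}$, plate parameters $(h,\sigma,v,Q)$, and points $b_j,b_j'\in\mathcal Y$ for $1\le j\le K$.

- On $I_0$ it is the plate plan $P^i$.
- On $I_j$, for $j\ge1$, it sets $Y=Y'=b_j+(b_j'-b_j)T(Z_1)$.
- If $i=1$, all the pairs $(b_j,b_j')$ must be equal. If $i=0$, they are free.

This is a ReLU model. The parameters form a compact set and enter continuously as weights. The indicator $e$ of each interval extends to a piecewise linear function of $x$. For $|u|\le1$ and $e\in\{0,1\}$, we have $eu=(u+e-1)_+-(-u+e-1)_+$, which implements the choice of interval.

**The instance.** Let $a=s_X=t_X$ be uniform within each interval, with mass $1/(2m)$ on each of $I_1,\dots,I_K$. For $m\ge K$ we have $a(I_0)\ge\frac12$.

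Choose $b,b'$ with $\|\phi(b)-\phi(b')\|=D$. Let $\pi^*$ have type 1, common pair $(b,b')$, and plate parameters to be chosen below. Let $s_x,t_x$ be its marginals. By Lemma 1, this is an instance for $\Pi_0$. Every type-0 plan has cost $\gamma=a(I_0)\gamma_0$, whereas $\mathrm{COT}\ge\gamma+\kappa h/2$.

We claim that, for $m\ge m_0$ and with probability at least $0.9$,
$$\mathcal C(\hat\pi)\le\gamma+\lambda\big(2\|\Delta\|^2-D^2/m\big)_+\qquad\text{for all }\lambda\ge0.\tag{S2}$$
If $D=0$, the penalty vanishes and (S2) is immediate. Assume $D>0$.

**Type-1 plans fit little noise.** For each observation, let $\xi$ be the feature of its response minus the true conditional embedding. Given the covariates, these residuals are independent and centered, with $\mathbb E\|\xi\|^2\le D^2/2$.

Split the observations into three groups: the first sample on $I_0$, the second sample on $I_0$, and both samples on the other intervals. Consider a group of size $n$ with mean residual $\bar\xi$. Shifting the fitted embedding by a constant vector $u$ changes its summed loss by $n\|u\|^2-2n\langle u,\bar\xi\rangle$, and
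$$-n\|\bar\xi\|^2\ \le\ n\|u\|^2-2n\langle u,\bar\xi\rangle\ \le\ 2n\|u\|^2+n\|\bar\xi\|^2.\tag{S3}$$

Let $G$ be the sum of $n\|\bar\xi\|^2$ over the nonempty groups. Then $\mathbb EG\le3D^2/2$, so $G\le30D^2$ with probability at least $0.95$. A type-1 plan has a constant fitted embedding within each group. Hence
$$m\hat L(\pi)-m\hat L(\pi^*)\ge-G\qquad\text{for every type-1 }\pi.\tag{S4}$$

**Some type-0 plan fits more.** Let $\rho$ be the true response law on $I_1,\dots,I_K$. It gives mass $1/3$ to each of $b$ and $b'$. One of these points, say $b$, satisfies $\|\phi(b)-\mu_k(\rho)\|\ge D/2$.

Call $I_j$, $j\ge1$, *good* if it contains exactly one of the $2m$ observations and that response equals $b$. The law of the number $J$ of good intervals depends only on $m$. By the Poisson limit of the multinomial distribution, it converges to $\mathrm{Binomial}(K,1/(3e))$, whose mean exceeds $1200$. Thus $J\ge244$ with probability at least $0.95$ for $m\ge m_0$.

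Let $\pi^\circ$ have type 0 and the true plate parameters. Give it the pair $(b,b)$ on good intervals and $(b,b')$ on the others. Compared with $\pi^*$, it saves at least $D^2/4$ on each good interval. On $I_0$, only its first marginal differs. By (S3),
$$m\hat L(\pi^\circ)-m\hat L(\pi^*)\le2m\|\Delta\|^2+G-JD^2/4 .$$
On the two events above, this and (S4) give, for every type-1 plan $\pi$,
$$m\hat L(\pi^\circ)-m\hat L(\pi)\le2m\|\Delta\|^2+60D^2-61D^2 .$$
If $\hat\pi$ has type 1, comparing its objective with that of $\pi^\circ$ proves (S2). If it has type 0, its cost is $\gamma$, and (S2) holds as well.

**Choice of the plates.** For part 1, take $h=c\,m^{-1/(d-1)}/\log m$ with $c$ small. Lemma 1(2) gives plates with $2\|\Delta\|^2\le D^2/m$. Then (S2) yields $\mathrm{COT}-\mathcal C(\hat\pi)\ge\kappa h/2$ for all $\lambda$.

For part 2, take $h=c\,\lambda^{-1/d}/\log\lambda$ with $c$ small. Lemma 1(3) gives plates with
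$$2\lambda\|\Delta\|^2\le\kappa h/4,\tag{S5}$$
so (S2) yields a gap of at least $\kappa h/4$. If $\lambda\le m^2$, use whichever of the two instances has the larger guaranteed gap. If $\lambda>m^2$, then $\lambda^{-1/d}\le m^{-1/(d-1)}$, and part 1 suffices. ∎

### S1.3 Proof of Theorem 2

We first prove a uniform bound on the empirical penalty. Define
$$L(\pi)=\int\mathrm{MMD}_k^2(\pi_{1,x},s_x)\,ds_X+\int\mathrm{MMD}_k^2(\pi_{2,x},t_x)\,dt_X .$$

**Lemma S1.** *Let $m\ge2$, and let $k$ be normalized with an $m$-Lipschitz feature map. On every instance for $\Pi$, with probability at least $1-1/m$, all $\pi\in\Pi$ satisfy*
$$\big|\hat L(\pi)-\hat L(\pi^*)-L(\pi)\big|\le\tfrac12L(\pi)+C\log m/m,$$
*where $C$ depends only on $\Pi$.*

*Proof.* Fix $\pi$ and put $u(x)=\mu_k(\pi_{1,x})-\mu_k(s_x)$. An observation from the first sample contributes $\|u(X)\|^2-2\langle u(X),\xi\rangle$ to the difference of summed losses. This variable has mean $L_1=\mathbb E\|u(X)\|^2$. Its absolute value is at most $6\|u(X)\|\le12$, so its variance is at most $36L_1$.

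By Bernstein's inequality, the sample average is within $L_1/2+Cz/m$ of $L_1$ with probability at least $1-2e^{-z}$. The same argument applies to the second sample.

Since the architecture is fixed and the weights are bounded, $|g_w(x,z)-g_{w'}(x,z)|\le C(1+|z|)|w-w'|$. Therefore
$$\sup_xW_1\big(\pi_w(\cdot|x),\pi_{w'}(\cdot|x)\big)\le C|w-w'|.\tag{S6}$$
Take a union bound over an $m^{-2}$-net of $\mathcal W$, which has at most $m^C$ points. Moving to the nearest net point changes each embedding, and hence $L$ and $\hat L$, by at most $C/m$. ∎

Now take $h=c\lambda^{-1/d}/\log\lambda$ and plates satisfying (S5). Let $\pi^*=P^1$ for every $x$, with its marginals as the true conditionals. Then $L(P^0)=\|\Delta\|^2$. Comparing $\hat\pi$ with $P^0$ and applying Lemma S1 to both plans gives
$$\mathcal C(\hat\pi)\le\gamma_0+\lambda\big(\tfrac32\|\Delta\|^2+C\log m/m\big)\le\gamma_0+\kappa h/4+C\log m/\sqrt m .$$
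Since $\lambda\le\sqrt m$, we have $h\ge c\,m^{-1/(2d)}/\log m$. The last term is thus at most $\kappa h/4$ for $m\ge m_0$. Finally, $\mathrm{COT}\ge\gamma_0+\kappa h$. ∎

### S1.4 Proof of Lemma 2

Put $\Xi=\rho-\rho'$ and $\ell=\log(1/\varepsilon)$. Let $M_r$ be the MMD between $\rho$ and $\rho'$ for the kernel $k_0(\cdot/r)$.

**Decomposition into scales.** Fix a smooth even probability density $\psi$ supported in the unit ball, and let $\Psi(y)=y\psi(y)$. Then $\int\Psi=0$. Write $\psi_r=r^{-d}\psi(\cdot/r)$, and define $\Psi_r$ likewise.

The Fourier transform of $k_0$ is a positive multiple of $(1+|\omega|^2)^{-(d+3)/2}$, while $\hat\psi$ and $\hat\Psi$ decay faster than any power. By Plancherel's theorem,
$$\|\Xi*\psi_r\|_2+\|\Xi*\Psi_r\|_2\le Cr^{-d/2}M_r.\tag{S7}$$

Let $f$ be 1-Lipschitz on $\mathbb R^d$ with $f(0)=0$, and set $f_r(y)=\int f(y+rz)\psi(z)\,dz$. Then $|f-f_\varepsilon|\le\varepsilon$, and
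$$\frac d{dr}\int f_r\,d\Xi=\int\nabla f\cdot(\Xi*\Psi_r).$$
For $r_0\in[\frac12,1]$, the function $\Xi*\psi_{r_0}$ is supported in $[-2,2]^d$, so (S7) gives $|\int f_{r_0}d\Xi|\le CM_{r_0}$. Integrate the derivative from $\varepsilon$ to $r_0$, average over $r_0$, and take the supremum over $f$. This gives
$$W_1(\rho,\rho')\le2\varepsilon+C\int_{1/2}^1M_r\,dr+\int_\varepsilon^1\|\Xi*\Psi_r\|_1\,dr.\tag{S8}$$

**Each component is thin or smooth.** Write $\Xi=\sum_{i\le2N}\alpha_i\rho_i$, with $\rho_i$ log-concave and $\sum_i|\alpha_i|\le2$. Let $\delta_i^2$ be the smallest eigenvalue of the covariance of $\rho_i$. Apply (1) to the projection onto a corresponding eigenvector. It shows that $\rho_i$ has mass at most $\varepsilon$ outside a slab $S_i$ of width $C\ell\delta_i$. If $\delta_i=0$, this slab is a hyperplane.

If $\delta_i>0$, then
$$\|\rho_i(\cdot-u)-\rho_i\|_1\le C|u|/\delta_i.\tag{S9}$$
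To see this, whiten the density to $\tilde f$. The shift becomes a vector $\tilde u$ with $|\tilde u|\le|u|/\delta_i$. On each line parallel to $\tilde u$, the function $\tilde f$ is unimodal. Its $L^1$ distance from its shift on that line is therefore at most $2|\tilde u|$ times its supremum there. By (1), these suprema have a bounded integral over $\tilde u^\perp$. This proves (S9).

Since $\int\Psi=0$, (S9) implies $\|\rho_i*\Psi_r\|_1\le Cr/\delta_i$.

**Summing over scales.** Call $i$ *thin at scale $r$* if $\delta_i\le r^2/\varepsilon$. Let $E_r$ be the union of the $r$-neighbourhoods of the thin slabs, intersected with $[-2,2]^d$. For $r\ge\varepsilon$ we have $r\le r^2/\varepsilon$, so $|E_r|\le CN\ell r^2/\varepsilon$.

On $E_r$, use Cauchy–Schwarz and (S7). Outside $E_r$, a thin component contributes at most $C|\alpha_i|\varepsilon$ to the $L^1$ norm, and any other component at most $C|\alpha_i|r/\delta_i$. Hence
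$$\|\Xi*\Psi_r\|_1\le C\sqrt{N\ell/\varepsilon}\;r^{1-d/2}M_r+C\varepsilon+C\sum_{i:\ r^2<\varepsilon\delta_i}|\alpha_i|\frac r{\delta_i}.$$
The last sum has integral at most $C\varepsilon$, because $\int_0^{\sqrt{\varepsilon\delta_i}}(r/\delta_i)\,dr=\varepsilon/2$. Substituting into (S8) and applying Jensen's inequality,
$$W_1(\rho,\rho')\le C\varepsilon+C\sqrt{N\ell/\varepsilon}\int_\varepsilon^1r^{1-d/2}M_r\,dr\le C\varepsilon+C\sqrt{N\ell/\varepsilon}\;A_\varepsilon\,\mathrm{MMD}_{\bar k_\varepsilon}(\rho,\rho').$$
For $d\ge4$ we have $A_\varepsilon\le\varepsilon^{2-d/2}\ell$, which completes the proof. ∎

### S1.5 Proof of Theorem 3

**The kernel.** Since $2-2k_0(u)\le|u|^2$, the feature map of $\bar k_\varepsilon$ is $1/\varepsilon$-Lipschitz. Also $\eta\le\varepsilon^2$, so $k$ is admissible. It is translation invariant and its spectral measure has full support, so it is universal (Sriperumbudur et al., 2011).

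The objective (3) with $(k,\lambda)$ equals the objective with $(\bar k_\varepsilon,\bar\lambda)$, where $\bar\lambda=\varepsilon^{2-d}$. From now on, $L$ and $\hat L$ refer to $\bar k_\varepsilon$.

**The basic inequality.** Lemma S1 applies because $1/\varepsilon\le m$. Moreover, $\bar\lambda/m\le\varepsilon$ because $\varepsilon^{d-1}\ge1/m$. Put $H=\bar\lambda L(\hat\pi)$. Comparing $\hat\pi$ with $\pi^*$ gives, with probability at least $1-1/m$,
$$\mathcal C(\hat\pi)+H/2\le\mathrm{COT}+C\varepsilon\log m.\tag{S10}$$

**The marginal error.** For fixed $(w,x)$, the activation patterns of the network, including those of the clipping layer, partition the noise space into at most $N$ convex sets. Here $N$ depends only on the architecture, and $g_w(x,\cdot)$ is affine on each set. Thus every marginal of a plan in $\Pi$, including $s_x$ and $t_x$, is a mixture of at most $N$ log-concave measures.

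Apply Lemma 2 at each $x$, then Cauchy–Schwarz and overlap. Since $\varepsilon^{3-d}=\varepsilon\bar\lambda$, we obtain
$$V(\hat\pi)\le C\varepsilon+C(\log m)^{3/2}\sqrt{\varepsilon H}.\tag{S11}$$
Combining (2), (S10) and (S11),
$$H\le C\varepsilon\log m+C(\log m)^{3/2}\sqrt{\varepsilon H},$$
so $H\le C\varepsilon\log^3m$. Then (S11) gives $V(\hat\pi)\le C\varepsilon\log^3m$. Finally, (S10) bounds $\mathcal C(\hat\pi)-\mathrm{COT}$ from above, and (2) bounds it from below. ∎

### S1.6 Proof of Theorem 4

Let $\mathcal N$ be a $1/m$-net of $\mathcal W$ with at most $m^C$ points. For each ordered pair $w,w'\in\mathcal N$, choose a measurable $f(x,y)$ that is 1-Lipschitz in $y$, vanishes at $y=0$, and satisfies
$$\int f(x,\cdot)\,d\big((\pi_w)_{1,x}-(\pi_{w'})_{1,x}\big)\ge W_1\big((\pi_w)_{1,x},(\pi_{w'})_{1,x}\big)-1/m\qquad\text{for all }x.$$
Such an $f$ exists by Kantorovich duality. At each $x$, take the first maximizer in a finite uniform $1/(2m)$-net of the 1-Lipschitz functions vanishing at zero.

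Let $\mathcal F$ be the set of these functions, and define
$$\hat V_1(w)=\max_{f\in\mathcal F}\Big|\frac1m\sum_{i=1}^m\Big[\int f(X_i,\cdot)\,d(\pi_w)_{1,X_i}-f(X_i,Y_i)\Big]\Big|.$$
Define $\hat V_2$ in the same way from the second marginals and the second sample, and put $\hat V=\hat V_1+\hat V_2$. Let $\tilde\pi=\pi_{\tilde w}$, where $\tilde w$ minimizes $\mathcal C(\pi_w)+2\Lambda B\,\hat V(w)$ over $\mathcal N$.

There are at most $m^C$ averages, each with bounded terms. By Hoeffding's inequality, with probability at least $1-1/m$ they all lie within $r_m=C\sqrt{\log m/m}$ of their means.

Let $w^\circ$ be a net point within $1/m$ of the weights of $\pi^*$. By (S6), $\hat V(w^\circ)\le Cr_m$ and $\mathcal C(\pi_{w^\circ})\le\mathrm{COT}+C/m$. For any $w\in\mathcal N$, the functions attached to the pair $(w,w^\circ)$, together with (S6) and overlap, give
$$V(\pi_w)\le B\big(\hat V(w)+Cr_m\big).$$
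Comparing $\tilde w$ with $w^\circ$ therefore yields
$$\mathcal C(\tilde\pi)+2\Lambda V(\tilde\pi)\le\mathrm{COT}+Cr_m .$$
By (2), $V(\tilde\pi)\le Cr_m$, and hence also $|\mathcal C(\tilde\pi)-\mathrm{COT}|\le Cr_m$. ∎
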